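# Learning Expressions over Monoids from Evaluation Queries Alone

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the exact learning of an unknown expression over a fixed finite monoid, when the learner can only evaluate it. Gavaldà, Tesson and Thérien showed that polynomial time suffices over nilpotent groups. We extend their theorem to all groups with a nilpotent commutator subgroup, by an algorithm that is deterministic, nonadaptive and proper. We also show, with no complexity assumption, that superpolynomially many queries are needed over every group that is not nilpotent-by-nilpotent. For aperiodic monoids we obtain a dichotomy: expressions in $n$ variables are learnable in polynomial time if the monoid is in **DA**, and require $2^{\Omega(n)}$ queries otherwise. These results prove two conjectures of Gavaldà, Tesson and Thérien. Finally, we show that a pseudo-variety whose groups are nilpotent is learnable exactly when it is contained in **DO**.

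## 1 Introduction

A product of variables and constants over a finite monoid $M$ defines a function from $M^n$ to $M$. Recovering this function from its values is an interpolation problem, and one would like to read its difficulty from the structure of $M$. Gavaldà, Tesson and Thérien [GTT06] posed this question in Angluin's model of learning from queries [Ang88]. We treat the version in which only Evaluation queries are available.

For groups, they gave a polynomial-time algorithm in the nilpotent case, and proved hardness under cryptographic assumptions in the nonsolvable case. For certain groups in between, they obtained algorithms that either use Equivalence queries as well or have no polynomial time bound. They conjectured that Evaluation queries suffice for the groups $Z_p\rtimes Z_q$ with $p$ prime, in randomized polynomial or deterministic quasipolynomial time.

Later, Gavaldà and Thérien [GT09] treated boolean programs over a class containing the extensions of $p$-groups by Abelian groups. Their polynomial-time algorithm for that class again uses both kinds of query. There has also been progress on testing explicitly given expressions for equivalence, with algorithms in [FH20] and conditional lower bounds in [IKKW20].

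Our results on groups are the following.

- If the commutator subgroup of $G$ is nilpotent, expressions over $G$ are properly learnable in deterministic polynomial time from nonadaptive Evaluation queries (Theorem 6). This covers all nilpotent, metabelian and supersolvable groups, and all extensions of $p$-groups by Abelian groups. In particular it proves the conjecture above in a stronger form.
- If $G$ is not an extension of a nilpotent group by a nilpotent group, expressions of length $m$ require $m^{\Omega(\log m)}$ queries (Theorem 7). The bound is unconditional. It applies to every nonsolvable group and to solvable groups such as $S_4$.

For aperiodic monoids, it is shown in [GTT06] that polynomially many queries identify an expression over a monoid in **DA**. Polynomial time is achieved there for two subclasses. Exponential lower bounds are proved for two six-element monoids, $U$ and $BA_2$, and conjectured for all aperiodic monoids outside **DA**. The difficulty is that a larger monoid allows more queries and gives more informative answers, so a lower bound does not simply pass up from a divisor. We prove the following.

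- Over every monoid in **DA**, expressions are learnable in polynomial time (Theorem 8). The output cannot always be an expression, unless $\mathrm P=\mathrm{NP}$ (Proposition 10).
- Over every aperiodic monoid outside **DA**, expressions of length $O(n)$ require $\Omega(2^{n/2})$ queries (Theorem 9). This proves the second conjecture. Since $|M|^n$ queries always suffice, the exponent is optimal up to a constant factor.
- The polynomial-time algorithm extends to all monoids in **DO** with nilpotent subgroups. These form the largest learnable pseudo-variety whose groups are nilpotent (Corollary 14).

We do not classify all monoids. The groups left open are those that are nilpotent-by-nilpotent but not nilpotent-by-Abelian, and we comment on them at the end of Section 5.

Section 2 fixes notation and Section 3 gives two general tools. Sections 4 and 5 concern groups, Section 6 aperiodic monoids, and Section 7 monoids with nilpotent subgroups.

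## 2 Preliminaries

### 2.1 Algebraic Background

All monoids are finite, with identity $1$. We fix $\omega\ge1$ such that $u^\omega$ is idempotent for all $u\in M$. Then $u^\omega=1$ exactly when $u$ is a unit, and a product is a unit exactly when all its factors are. A monoid is *aperiodic* if all its subgroups are trivial. For an idempotent $t$, the set $tMt$ is a monoid with identity $t$, called a *local monoid* of $M$.

Write $u\le v$ if $u\in MvM$. Write $u\sim v$ if $u\le v\le u$, and $u<v$ if $u\le v$ and $u\not\sim v$. The classes of $\sim$ are the *$\mathcal J$-classes*. An element $u$ is *regular* if $u\in uMu$. We use four standard facts; see [Alm94].

- **(F1)** If $uv\sim u$, then $u\in uvM$. In particular, $u^\omega\sim u$ implies $u^{\omega+1}=u$.
- **(F2)** If one element of a $\mathcal J$-class is regular, all are. The class is then called regular.
- **(F3)** For an idempotent $g$, the set $H_g=\{u\in gMg: u\sim g\}$ is a group with identity $g$.
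- **(F4)** A $\mathcal J$-class is closed under products if and only if $u^2\sim u$ for all its elements $u$.

The class **DS** consists of the monoids whose regular $\mathcal J$-classes are closed under products. The class **DO** consists of those members of **DS** in which the product of two $\sim$-equivalent idempotents is idempotent. Equivalently [Alm94, TT05], **DO** is defined by the identity
$$(xy)^\omega(yx)^\omega(xy)^\omega=(xy)^\omega. \tag{1}$$
The class **DA** consists of the aperiodic members of **DS**, and is contained in **DO**. All three are *pseudo-varieties*: they are closed under finite products, submonoids and morphic images. They are also closed under taking local monoids.

For an idempotent $g$, put $M_g=\{u: g\le u\}$. The next lemma is well known, but we use it often enough to include a proof.

**Lemma 1.** *Let $g$ be an idempotent whose $\mathcal J$-class $J$ is closed under products. Then $M_g$ is a submonoid, and $gug\in H_g$ for all $u\in M_g$. If $M\in\mathbf{DO}$, then $u\mapsto gug$ is a morphism from $M_g$ to $H_g$.*

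*Proof.* Let $u\in M_g$, say $g=aub$. Then $a(ubg)=g$, so $ubg\in J$. For $y\in J$ we get $yubg\in J$, and hence $yu\in J$. By induction, $gu_1\cdots u_k\in J$ whenever all $u_i\in M_g$. Thus $M_g$ is a submonoid, and $gug\in J\cap gMg=H_g$.

Now let $M\in\mathbf{DO}$ and $u,v\in M_g$. Both $gu$ and $vg$ lie in $J$. The product $(gu)^\omega(vg)^\omega$ is an idempotent of $H_g$, so it equals $g$. By (F1),
$$guvg=gu\,(gu)^\omega(vg)^\omega\,vg=(gug)(gvg).\qquad\square$$

### 2.2 Expressions and Programs

An *expression* over $M$ is a word in the variables $x_1,\dots,x_n$ and the elements of $M$. Two expressions are *equivalent* if they define the same function $M^n\to M$. Over a group $G$, the symbol $x^{-1}$ abbreviates $x^{|G|-1}$.

The *weight* of an assignment $z\in M^n$ is the number of its coordinates different from $1$. For $T\subseteq[n]=\{1,\dots,n\}$, the assignment $z|_T$ agrees with $z$ on $T$ and is $1$ elsewhere.

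Programs enter only one proof. A *boolean program* over $M$ multiplies a sequence of elements, each determined by one input bit, and accepts if the product lies in a designated set.

### 2.3 The Learning Problem

The monoid $M$ is fixed, and all constants and degrees of polynomials may depend on it. The learner is given $n$ and a bound $m$ on the length of a target expression $E$. An *Evaluation query* at $z\in M^n$ returns $E(z)$. No other queries are used in this paper.

The learner must output a circuit computing the same function as $E$. It is *proper* if it outputs an expression over $M$, and *nonadaptive* if its queries depend only on $n$ and $m$. Our algorithms are deterministic. Our query lower bounds hold even for randomized learners with unlimited time and success probability $2/3$.

## 3 General Results on Evaluation Queries

Call a family of expressions $E_1,\dots,E_N$ *singleton-like* if, for some function $f_0$, the sets $\{z:E_j(z)\ne f_0(z)\}$ are nonempty and pairwise disjoint. Part (a) below is the usual adversary argument for singletons [Ang88].

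**Proposition 2.** *(a) A learner making at most $q$ queries identifies a uniformly chosen member of a singleton-like family of size $N$ with probability at most $(q+1)/N$.*

*(b) A singleton-like family over a local monoid $tMt$ yields one of the same size over $M$, with lengths increased by a constant factor.*

*Proof.* (a) Fix the random choices of the learner and answer its queries, at most $q$ of them, according to $f_0$. At most $q$ members disagree with an answer. All other members produce the same output. They are pairwise inequivalent, so this output is correct for at most one of them.

(b) Replace each $x_i$ by $tx_it$, both in the expressions and in $f_0$. The map $x\mapsto txt$ sends $M$ onto $tMt$, so the sets remain nonempty and disjoint. $\square$

The second tool converts identification by assignments of bounded weight into efficient learning. Evaluating a function from its values near one point by a local rule is an idea also used for functions of low sensitivity [GNS+16]. Here the rule is applied to large blocks of variables at once.

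**Theorem 3.** *Suppose there is a constant $c$ such that any two expressions over $M$ that agree on all assignments of weight at most $c$ are equivalent. Then expressions over $M$ are nonadaptively learnable in time $n^{O(1)}$.*

*Proof.* Put $k=c+1$ and $b=k|M|$. The learner queries all assignments of weight at most $b$. We show how to compute any value $E(z)$ from the answers in polynomial time. The learner then outputs a circuit for this computation.

By hypothesis, the function computed by an expression $F(y_1,\dots,y_k)$ is determined by its values on the tuples with at least one coordinate equal to $1$. There are finitely many functions $M^k\to M$, so this dependence can be stored in a fixed table.

Let $z$ have weight $w>b$. Some $a\ne1$ occurs in at least $w/|M|$ coordinates of $z$. Choose $k$ disjoint sets $B_1,\dots,B_k$ of such coordinates, each of size $\lfloor w/b\rfloor\ge w/(2b)$. Obtain $F$ from $E$ by replacing the variables in $B_j$ with $y_j$, and each remaining variable $x_i$ with the constant $z_i$. Then $E(z)=F(a,\dots,a)$.

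The table gives this value from the values $F(y)$ in which some $y_j=1$. Each of those is a value of $E$ at an assignment of weight at most $(1-\frac1{2b})w$, and we compute it recursively. The recursion has depth $O(b\log n)$ and branching at most $|M|^k$, so it takes time $n^{O(1)}$. $\square$

## 4 Nilpotent-by-Abelian Groups

We learn an expression over a group one chief factor at a time. At each step the unknown part is a short sum of characters, which we interpolate and then convert back into an expression.

Fix a finite Abelian group $H$, a finite field $K$ containing a primitive $|H|$-th root of unity, and a finite $K$-vector space $X$. Let $\widehat H$ be the group of characters $H\to K^*$. The characters of $H^n$ are the functions $\lambda(h)=\prod_i\lambda_i(h_i)$ with $\lambda_i\in\widehat H$. Every $\varphi:H^n\to X$ has a unique expansion $\varphi(h)=\sum_\lambda\lambda(h)c_\lambda$ with $c_\lambda\in X$.

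The following lemma uses linear hashing of characters, a standard method for sparse Fourier transforms. See [CI15] for a deterministic version over $Z_2^n$.

**Lemma 4.** *If $\varphi$ has at most $s$ nonzero coefficients, its expansion can be found in time polynomial in $n$ and $s$, from its values on a set of points depending only on $n$ and $s$.*

*Proof.* Let $\Lambda=\{\lambda:c_\lambda\ne0\}$. An integer $n\times\ell$ matrix $B$ defines a morphism $H^\ell\to H^n$ by $y\mapsto(\prod_jy_j^{B_{ij}})_i$. The coefficient of a character $\mu$ in $\varphi\circ B$ is the sum of the $c_\lambda$ with $\lambda\circ B=\mu$.

For each prime $r$ dividing $|H|$, let $L_r$ be the smallest field of characteristic $r$ with more than $ns^2$ elements. For $\alpha\in L_r$, let $B_{r,\alpha}$ be the matrix whose $i$-th row lists the coordinates of $\alpha^{i-1}$ over $\mathbb F_r$, read as integers. Let $\mathcal B$ consist of the matrices obtained by placing side by side one $B_{r,\alpha}$ for each $r$. There are polynomially many of them, and each has $O(\log(2ns))$ columns.

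We claim that $\lambda\mapsto\lambda\circ B$ is injective on $\Lambda$ for some $B\in\mathcal B$. Given distinct $\lambda,\lambda'\in\Lambda$, choose a power $\delta$ of $\lambda/\lambda'$ of prime order $r$. The components of $\delta$ lie in the $r$-torsion subgroup of $\widehat H$, which is an $\mathbb F_r$-vector space. Applying a suitable linear form to each component gives a nonzero $v\in\mathbb F_r^n$. If $\lambda\circ B=\lambda'\circ B$, then $vB\equiv0\pmod r$, and so $\sum_iv_i\alpha^{i-1}=0$ for the element $\alpha\in L_r$ used in $B$. Each pair therefore excludes fewer than $n$ elements of one field $L_r$. There are at most $s^2$ pairs, which proves the claim.

Compute the expansion of every $\varphi\circ B$ by brute force, and choose $B$ with the most nonzero coefficients. Injective choices give $|\Lambda|$ nonzero coefficients and all others give fewer, so this $B$ is injective on $\Lambda$. We now know the pairs $(\lambda\circ B,c_\lambda)$.

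Let $B^{(i)}$ be $B$ with the $i$-th unit column appended. The characters occurring in $\varphi\circ B^{(i)}$ are exactly the pairs $(\lambda\circ B,\lambda_i)$ for $\lambda\in\Lambda$. This reveals every $\lambda_i$. To be nonadaptive, query the images of all $B$ and all $B^{(i)}$ at the start. $\square$

**Lemma 5.** *Let $G$ be a group whose commutator subgroup $G'$ is nilpotent, and let $V$ be a minimal normal subgroup of $G$. Expressions over $G$ that take all their values in $V$ are properly and nonadaptively learnable in polynomial time.*

*Proof.* Since $G$ is solvable, $V$ is an elementary Abelian $p$-group for some prime $p$. We write it additively. Let $O$ be the product of the Sylow subgroups of $G'$ for the primes other than $p$. It is normal in $G$, and we put $\Gamma=G/O$ and $D=|\Gamma|$.

The commutator subgroup of $\Gamma$ is a $p$-group, so $\Gamma$ has a normal Sylow $p$-subgroup $P$ with Abelian quotient. By the Schur–Zassenhaus theorem, $\Gamma=P\rtimes H$ with $H$ Abelian of order prime to $p$. Let $\pi:\Gamma\to H$ be the projection.

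As $V\cap O=1$, we may identify $V$ with its image in $\Gamma$. The value of a $V$-valued expression over $G$ then depends only on the image of the assignment in $\Gamma^n$. Let $\mathcal F$ be the class of all functions $\Gamma^n\to V$, for all $n$, that arise in this way. It is closed under sums, by concatenation. It is also closed under substituting expressions over $\Gamma$ for variables, since their constants can be lifted to $G$.

Choose a finite field $K$ of characteristic $p$ with a primitive $|H|$-th root of unity, and put $X=K\otimes_{\mathbb F_p}V\supseteq V$. Let $f\in\mathcal F$ be the target. For $u\in P^n$ and $h\in H^n$, write $f(u,h)$ for $f(u_1h_1,\dots,u_nh_n)$.

**Claim 1.** We can write $f(u,h)=\sum_{\lambda\in\Lambda}\lambda(h)c_\lambda(u)$, where $|\Lambda|\le(m+2)^D$ and each $c_\lambda:P^n\to X$ is a sum of functions that each depend on fewer than $D$ coordinates.

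*Proof (of Claim 1).* Let $\rho$ be the regular representation of $\Gamma$ over $K$. A normal $p$-subgroup acts trivially on every simple module in characteristic $p$. The composition factors of $\rho$ are therefore simple $H$-modules, and have dimension one. By Maschke's theorem, a composition series splits over $H$. So there is a basis in which $\rho(P)$ is upper unitriangular and $\rho(H)$ is diagonal, say with characters $\chi_1,\dots,\chi_D$. In this basis,
$$\rho(u_ih_i)_{ab}=\rho(u_i)_{ab}\,\chi_b(h_i).$$

Apply $\rho$ to the letters of the target and expand the matrix product. The terms are indexed by nondecreasing sequences of indices, of one fixed length at most $m+1$. There are at most $(m+2)^D$ such sequences, and each has fewer than $D$ strict increases. Each term is thus a character of $H^n$ times a function of fewer than $D$ coordinates of $u$.

The matrices $\rho(\gamma)$, $\gamma\in\Gamma$, are linearly independent. Hence some $K$-linear map from matrices to $X$ sends $\rho(v)$ to $v$ for every $v\in V$. Apply this map and collect the terms with the same character. ■

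For $S\subseteq[n]$ define
$$f_{\lambda,S}(u,h)=\lambda(h)\sum_{T\subseteq S}(-1)^{|S\setminus T|}c_\lambda(u|_T).$$
The alternating sum annihilates any function that ignores a coordinate in $S$. So $f_{\lambda,S}=0$ when $|S|\ge D$, and Möbius inversion gives
$$f=\sum_{\lambda\in\Lambda}\ \sum_{|S|<D}f_{\lambda,S}. \tag{2}$$
The learner applies Lemma 4 to $h\mapsto f(u,h)$ for every $u$ of weight less than $D$, lifting its queries to $G$. This determines all summands of (2). It remains to convert them into short expressions.

**Claim 2.** Each $f_{\lambda,S}$ is a $K$-linear combination of members of $\mathcal F$.

*Proof (of Claim 2).* We first show that $\pi$ is computed by an expression. Take $k>0$ with $k\equiv0\pmod{|P|}$ and $k\equiv1\pmod{|H|}$. For $a\in H$, the map $x\mapsto(xa^{-1})^ka$ preserves every coset of $P$, fixes $H$ pointwise, and sends all of $Pa$ to $a$. The composition of these maps over all $a\in H$ is $\pi$.

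It follows that for $T\subseteq[n]$ and $t\in H^n$, the function $(u,h)\mapsto f(u|_T,ht)$ belongs to $\mathcal F$. Indeed, we substitute $x_it_i$ for $x_i$ when $i\in T$, and $\pi(x_i)t_i$ otherwise. By orthogonality of characters,
$$f_{\lambda,S}(u,h)=|H|^{-n}\sum_{T\subseteq S}\sum_{t\in H^n}(-1)^{|S\setminus T|}\lambda(t)^{-1}f(u|_T,ht).\qquad■$$

Choose an $\mathbb F_p$-linear map $K\to\mathbb F_p$ that fixes $1$. It induces an additive map $\theta:X\to V$ that fixes $V$. By Claim 2, each function $g=\theta\circ f_{\lambda,S}$ belongs to $\mathcal F$. By (2), these functions sum to $f$.

The expression for $g$ supplied by Claim 2 is exponentially long, but we need only its existence. Partition $[n]\setminus S$ into at most $|H|$ classes according to the value of $\lambda_i$. The function $g$ depends on the variables of a class only through the image under $\pi$ of their product. Keep one variable from each class and set the others in the class to $1$. This gives a function $g_0\in\mathcal F$ of fewer than $D+|H|$ variables, whose table the learner knows.

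There are finitely many such functions, so an expression over $G$ for $g_0$ can be taken from a fixed list. Replacing each retained variable by the product of its class gives an expression for $g$ of length $O(n)$. The learner outputs the concatenation of these expressions over all summands of (2). $\square$

We can now prove our main result on groups.

**Theorem 6.** *If $G'$ is nilpotent, expressions over $G$ are properly learnable from nonadaptive Evaluation queries in deterministic time polynomial in $n$ and $m$.*

*Proof.* We use induction on $|G|$, the trivial group being clear. Let $V$ be a minimal normal subgroup. The commutator subgroup of $G/V$ is nilpotent, so we can learn the image of the target $E$ over $G/V$, lifting the queries and projecting the answers.

Lift the resulting expression to an expression $F$ over $G$. Its length is bounded by a known polynomial in $n$ and $m$. The expression $EF^{-1}$ takes its values in $V$, has polynomial length, and can be evaluated with one query to $E$. Lemma 5 finds an equivalent expression $R$, and we output $RF$.

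The queries of Lemma 5 depend only on $n$ and the length bound, so the algorithm is nonadaptive. The induction has at most $\log_2|G|$ levels, so the total time is polynomial. $\square$

## 5 Hardness beyond Fitting Length Two

Let $\mathrm{Fit}(G)$ be the largest nilpotent normal subgroup of $G$. Write $[a,b]=a^{-1}b^{-1}ab$ and $[a_1,\dots,a_k]=[[a_1,\dots,a_{k-1}],a_k]$. A theorem of Baer [Bae57] states that if $c\notin\mathrm{Fit}(G)$, then there is $y\in G$ such that $[y,c,\dots,c]\ne1$ for any number of copies of $c$.

Idziak, Kawałek, Krzaczkowski and Weiß [IKKW20] combined this theorem with nested commutators to prove time lower bounds for equations, under the Exponential Time Hypothesis. A simple form of their construction gives an unconditional bound on queries.

**Theorem 7.** *If $G/\mathrm{Fit}(G)$ is not nilpotent, learning expressions of length $m$ over $G$ requires $m^{\Omega(\log m)}$ queries, even with $O(\log^2m)$ variables.*

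*Proof.* For each $k$, some commutator $c=[a_1,\dots,a_k]$ lies outside $\mathrm{Fit}(G)$. Take $y$ from Baer's theorem and put
$$E=[y,C_1,\dots,C_k],\qquad C_i=[x_{i1},\dots,x_{ik}].$$
This expression has length $O(4^k)$ and is not identically $1$. It equals $1$ whenever some variable does. Hence it differs from $1$ on a fraction at most $\delta=(1-1/|G|)^{k^2}$ of the assignments.

Replace each $x_{ij}$ by $x_{ij}r_{ij}$, with independent uniform constants $r_{ij}\in G$. Any fixed query distinguishes the resulting expression from the constant $1$ with probability at most $\delta$. So the runs of a $q$-query learner on these two targets differ with probability at most $q\delta$. Success probability $2/3$ on every target forces $q\delta\ge1/3$, that is, $q=2^{\Omega(k^2)}$. $\square$

Theorems 6 and 7 leave open the case where $G/\mathrm{Fit}(G)$ is nilpotent but not Abelian. By the argument just given, a polynomial query bound for such a group would imply a lower bound on length: a nonconstant expression that equals $1$ whenever one of its $n$ variables does would need length $2^{\Omega(n)}$. Bounds of this kind are the subject of the Constant Degree Hypothesis of [BST90], which remains open; see [KS26].

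## 6 Aperiodic Monoids

**Theorem 8.** *Expressions over a monoid in* **DA** *are nonadaptively learnable in polynomial time.*

*Proof.* The proof of [GTT06, Theorem 24] establishes the hypothesis of Theorem 3. We also prove that hypothesis for a larger class in Theorem 12 below. $\square$

We turn to the converse. The plan is to surround a hidden expression with a known list of tests. If a test fails, the answer will not depend on the hidden expression. If all tests pass, the hidden expression will have only two possible values.

**Theorem 9.** *Let $M$ be aperiodic and not in* **DA**. *For every $n$ there is a singleton-like family of $2^n$ expressions over $M$, in $2n$ variables and of length $O(n)$. Learning this family requires $\Omega(2^n)$ Evaluation queries.*

*Proof.* By Proposition 2(b), we may replace $M$ by a smallest local monoid outside **DA**. So we assume that
$$tMt\in\mathbf{DA}\quad\text{for every idempotent }t\ne1. \tag{3}$$

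By (F4) there is a regular element $z$ with $z^2<z$. Choose such a $z$ minimal for $\le$. By (F2) and (F4), the $\mathcal J$-class of every idempotent $g<z$ is then closed under products.

Choose $z'$ with $zz'z=z$. The idempotent $e=zz'$ satisfies $e\sim z$ and $ez=z$. Define
$$\tau(y)=zye\in eMe,$$
and call $y\in M$ *good* if $\tau(y)=e$. By (F3) and aperiodicity, every element of $eMe$ other than $e$ is strictly below $e$. Also $zye\sim zyz$, because $zye=(zyz)z'$ and $zyz=(zye)z$. Therefore $y$ is good if and only if $zyz\sim z$. In particular, $z'$ is good and $1$ is not.

**Claim 1.** Let $t\ne1$ be idempotent. If $ty$ and $y't$ are good for some $y,y'\in M$, then $t$ is good.

*Proof (of Claim 1).* From $ztyz\sim z$ and $zy'tz\sim z$ we get $zt\sim z\sim tz$. By (F1), $z=ztq$ for some $q$. Put $v=tzt$. Then $tz=vq$, so $v\sim z$, and $v$ is regular by (F2).

If $v=vwv$, then $v=v(twt)v$, so $v$ is also regular in $tMt$. By (3), $v^2\sim v$ in $tMt$, and hence in $M$. Since $v^2=t(ztz)t\le ztz\le z$, we conclude that $ztz\sim z$. ■

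A *test* is an expression $\tau(w)$, where $w$ is an expression. It *passes* on an assignment if its value is $e$. Given a nonempty list of tests, let $W$ be their product, and call an assignment *legal* if they all pass.

**Claim 2.** Let $C$ be an expression with values in $eMe$, all of whose variables and constants occur in $W$. Then $W^\omega CW^\omega$ equals $C$ on legal assignments, and equals $W^\omega$ on all others.

*Proof (of Claim 2).* On a legal assignment $W=e$, and the statement is clear. Otherwise the value $g$ of $W^\omega$ is an idempotent strictly below $z$, so its $\mathcal J$-class is closed under products. The value of every letter of $W$ lies in $M_g$. By Lemma 1 so does the value of $C$, and $gCg\in H_g=\{g\}$. ■

We use variables $x_{i,0},x_{i,1}$ for $i\in[n]$. We will construct $O(n)$ tests of bounded length, an element $d\ne e$, and expressions $C_s$ of length $O(n)$ for $s\in\{0,1\}^n$. Each $C_s$ will satisfy the hypothesis of Claim 2 and take only the values $e$ and $d$ on legal assignments. The family will be $E_s=W^\omega C_sW^\omega$. Setting $f_0=W^\omega$ on illegal assignments, we need only verify the singleton-like property on legal ones.

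*Case 1: some idempotent $t$ is good.* Let $T$ be maximal among the subsemigroups that contain $t$ and consist of good elements. Note that $1\notin T$. We use the following tests.

- For each variable $x$, all tests $\tau(w_1aw_2)$, where $a\in T$ and $w_1,w_2$ are products of at most $|M|$ factors from $T\cup\{x^\omega\}$, possibly none.
- For each $i$, the test $\tau(x_{i,0}^\omega x_{i,1}^\omega)$.

Consider a legal assignment and a variable $x$ for which $f=x^\omega$ is not $1$. Every element of a submonoid of $M$ is a product of at most $|M|$ of its generators. So the first group of tests shows that all elements of the subsemigroup generated by $T\cup\{f\}$ are good, except possibly $f$ itself. These tests also show that $ft$ and $tf$ are good, so $f$ is good by Claim 1. Maximality gives $f\in T$.

Thus on a legal assignment every $x^\omega$ lies in $T\cup\{1\}$. By the second group of tests, for each $i$ at most one of $x_{i,0}^\omega,x_{i,1}^\omega$ is $1$. Put
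$$C_s=\tau(x_{1,s_1}^\omega\cdots x_{n,s_n}^\omega),\qquad d=\tau(1).$$
On a legal assignment, $C_s=d$ if all $x_{i,s_i}^\omega$ equal $1$. Otherwise the argument of $\tau$ lies in $T$, and $C_s=e$. The first alternative holds for at most one $s$. For each $s$ it does hold on the assignment $x_{i,s_i}=1$, $x_{i,1-s_i}=t$, which is legal. So we take $f_0=e$ on legal assignments.

*Case 2: no idempotent is good.* Call a tuple of elements of $M\setminus\{1\}$ *symmetric* if its product in every order is good. The tuple $(z')$ is symmetric.

No element $a$ occurs $\omega$ or more times in a symmetric tuple. Otherwise, placing $\omega$ copies of $a$ first, and then last, would show that $a^\omega y$ and $ya^\omega$ are good for some $y$. Since $a^\omega\ne1$ by aperiodicity, Claim 1 would make the idempotent $a^\omega$ good.

Hence there is a longest symmetric tuple $(a_1,\dots,a_r)$. Let $k$ be least such that $a_1\cdots a_k$ is good. Then $k\ge1$, and $b=a_1\cdots a_{k-1}$ is not good. For each $i$ we use the following tests.

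- All tests $\tau(w)$, where $w$ is the product, in some order, of the $r+1$ symbols $a_1,\dots,a_{k-1},x_{i,0},x_{i,1},a_{k+1},\dots,a_r$.
- The test $\tau(b\,x_{i,0}x_{i,1})$.

On a legal assignment, at least one of $x_{i,0},x_{i,1}$ equals $1$, by maximality of $r$. It follows that one of $\tau(bx_{i,0}),\tau(bx_{i,1})$ equals $\tau(b)$, which is strictly below $e$. The other equals $\tau(bx_{i,0}x_{i,1})=e$. Put
$$C_s=\big(\tau(bx_{1,s_1})\cdots\tau(bx_{n,s_n})\big)^\omega,\qquad d=\tau(b)^\omega<e.$$
On a legal assignment, $C_s=e$ for exactly one $s$, and $C_s=d$ for all others. For each $s$ we have $C_s=e$ on the assignment $x_{i,s_i}=a_k$, $x_{i,1-s_i}=1$, which is legal. So we take $f_0=d$ on legal assignments.

In both cases the family is singleton-like, and Proposition 2(a) gives the query bound. $\square$

Unlike Theorem 6, Theorem 8 cannot be made proper unless $\mathrm P=\mathrm{NP}$. To show this we encode a partial order by the alternation of letters in a word, as is done for word-representable graphs [HKP16].

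**Proposition 10.** *There is a monoid in* **DA** *over which expressions are not properly learnable in deterministic polynomial time, unless $\mathrm P=\mathrm{NP}$.*

*Proof.* Let $M$ consist of a zero and all factors of the word $ababab$, including the empty one. The product of two factors is their concatenation if that is a factor, and zero otherwise. Only $0$ and $1$ are regular, so $M\in\mathbf{DA}$.

It is NP-complete to decide whether a finite partial order is the intersection of three linear orders [Yan82]. Adding a least element $x_0$ does not change the answer. So let $\prec$ be a partial order on $x_0,\dots,x_n$ with least element $x_0$. Suppose it is the intersection of linear orders $L_1,L_2,L_3$, written as words, and let $E=L_1L_2L_3$.

The function of $E$ can be computed from $\prec$ alone. It is $1$ at weight zero, it is $u^3$ if the only nonidentity value is $u$, and it is $0$ at weight three or more. At weight two it is $ababab$ if $x_i=a$ and $x_j=b$ for some $x_i\prec x_j$, and $0$ otherwise.

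Let $F$ be any expression equivalent to $E$. The assignment of weight zero shows that all constants of $F$ are $1$, and we delete them. Assigning $ab$ to a single variable shows that it occurs exactly three times. The assignments of weight two show that the restriction of $F$ to $x_i,x_j$ is $(x_ix_j)^3$ if and only if $x_i\prec x_j$. Taking $i=0$, we see that the occurrences of $x_0$ cut $F$ into three linear orders. Their intersection is $\prec$.

Given any $\prec$, we can therefore run the learner with these answers and $m=3(n+1)$, stop it at its time bound, and check whether its output lists three linear orders with intersection $\prec$. This decides the problem in polynomial time. $\square$

## 7 Monoids with Nilpotent Subgroups

We now treat **DA** and nilpotent groups together. The first lemma is a version of the known description of **DO** by marked positions and group values (see [TT05]), in the form that we need.

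**Lemma 11.** *For $M\in\mathbf{DO}$ there is a constant $s$ with the following property. In any word $w$ over the alphabet $M$, one can mark at most $s$ positions and select at most $s$ factors $\sigma$, each with an idempotent $g$ such that $M_g$ contains all letters of $\sigma$. Replacing unmarked letters by $1$ then preserves the product of $w$, provided it preserves $g\sigma g$ for every selected factor.*

*Proof.* We use induction on the number $j$ of distinct letters of $w$, the case $j=0$ being trivial. Write $w=u_1a_1\cdots u_ka_ku_{k+1}$, where each *block* $u_ia_i$ is the shortest prefix of the remaining word that contains all $j$ letters, and $u_{k+1}$ misses a letter. Each $u_i$ has fewer than $j$ distinct letters. If $k\le2|M|$, mark the $a_i$ and apply the induction hypothesis to the $u_i$.

Otherwise write $w=w_1\sigma w_2$, where $w_1$ consists of the first $|M|$ blocks, and $w_2$ of the last $|M|$ blocks and $u_{k+1}$. Treat $w_1$ and $w_2$ as above, so that their products are preserved.

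Two of the $|M|+1$ products of initial runs of blocks in $w_1$ coincide. Hence in $M$ we have $w_1=\alpha g\alpha'$, where $g$ is the $\omega$-th power of a nonempty run of blocks and $\alpha'$ is a product of letters of $w$. In the same way $w_2=\beta'g'\beta$, with $g'$ and $\beta'$ of the same kinds. Both $M_g$ and $M_{g'}$ contain all letters of $w$. We select $\sigma$ with the idempotent $g$.

By Lemma 1, $g\in M_{g'}$, and its image $g'gg'$ is an idempotent of $H_{g'}$, so $g'gg'=g'$. For any $\sigma'\in M_g$, Lemma 1 now gives
$$w_1\sigma'w_2=\alpha\,(g\alpha'\sigma'\beta'g'g)\,g'\beta=\alpha\,(g\alpha'g)(g\sigma'g)(g\beta'g'g)\,g'\beta.$$
This depends on $\sigma'$ only through $g\sigma'g$, as required. The numbers of marks and of factors are bounded by $s_j$, where $s_0=0$ and $s_j=(2|M|+1)(s_{j-1}+1)$. $\square$

**Theorem 12.** *If $M\in\mathbf{DO}$ and all subgroups of $M$ are nilpotent, expressions over $M$ are nonadaptively learnable in polynomial time.*

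*Proof.* Take $s$ from Lemma 11. Let $N$ be the direct product of $2s$ copies of each group $H_g$. This is a fixed nilpotent group. By [BST90], there is a constant $d$ such that no boolean program over $N$, of any length, computes the AND of more than $d$ bits. We verify the hypothesis of Theorem 3 with $c=2s+d$.

Let $E$ and $F$ agree on assignments of weight at most $c$, and let $z\in M^n$. Apply Lemma 11 to the two words obtained by substituting $z$ in $E$ and in $F$. Let $S$ be the set of variables with a marked occurrence, so that $|S|\le2s$.

For $T\subseteq[n]\setminus S$, let $\Psi(T)$ be the tuple of the values $g\sigma g$ of all selected factors under the assignment $z|_{S\cup T}$. Each map $u\mapsto gug$ is a morphism, so a boolean program over $N$ computes $\Psi(T)$ from the characteristic vector of $T$.

Choose $T$ minimal under inclusion with $\Psi(T)=\Psi([n]\setminus S)$. If we fix the bits outside $T$ to $0$ and accept only this value, the program computes the AND of $|T|$ bits. Hence $|T|\le d$, and Lemma 11 gives
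$$E(z)=E(z|_{S\cup T})=F(z|_{S\cup T})=F(z).\qquad\square$$

**Theorem 13.** *If $M\in\mathbf{DS}\setminus\mathbf{DO}$, learning expressions over $M$ with $n$ variables and length $O(n^2)$ requires $n^{\Omega(\log n)}$ queries.*

*Proof.* By Proposition 2(b), we may assume that $tMt\in\mathbf{DO}$ for all idempotents $t\ne1$. Let $L(x,y)$ and $R(x,y)$ be the left and right sides of (1). Choose $a,b$ with $L(a,b)\ne R(a,b)$, and put $r=R(a,b)$. The idempotent $r$ is not a unit, since otherwise $a$ and $b$ would be units and (1) would hold for them.

For $S\subseteq[n]$ define the expressions
$$g=(rx_1\cdots x_n)^\omega,\qquad t_S=\Big(\prod_{i\in S}x_i\Big)^\omega,$$
$$\Phi_S=\big(g\,L(t_Sat_S,\,t_Sbt_S)\,g\big)\,\big(g\,R(t_Sat_S,\,t_Sbt_S)\,g\big)^{2\omega-1}.$$

Fix an assignment. The elements $a$, $b$ and all $x_i$ lie in $M_g$. By Lemma 1, both bracketed factors of $\Phi_S$ lie in the group $H_g$, where the power $2\omega-1$ is inversion. Let $\varepsilon_i$ be $1$ if $x_i$ is a unit, and $0$ otherwise.

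If $\varepsilon_i=0$ for some $i\in S$, then $t_S\ne1$. Identity (1) holds in $t_SMt_S$, so $\Phi_S=g$. Otherwise $t_S=1$, and $\Phi_S$ equals
$$\gamma=(gL(a,b)g)(grg)^{-1},$$
which does not depend on $S$. In both cases $\Phi_S=\gamma^{\prod_{i\in S}\varepsilon_i}$ in $H_g$.

For $B\subseteq[n]$ of size $k=\lfloor\log_2n\rfloor$, put
$$E_B=\prod_{T\subseteq B}\Phi_{([n]\setminus B)\cup T}^{\,(-1)^{|T|}},$$
writing inverses as powers. This expression has length $O(n2^k)=O(n^2)$. Its value is $\gamma$ raised to the power $\prod_{i\notin B}\varepsilon_i\prod_{i\in B}(1-\varepsilon_i)$. So $E_B=g$ unless $B$ is exactly the set of coordinates that are not units.

On the assignment equal to $r$ on $B$ and to $1$ elsewhere, $g=r$ and $E_B=L(a,b)\ne r$. Thus the $\binom nk=n^{\Omega(\log n)}$ expressions $E_B$ form a singleton-like family with $f_0=g$. $\square$

**Corollary 14.** *Let $\mathbf V$ be a pseudo-variety of monoids in which every group is nilpotent. The following are equivalent:*

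*(a) expressions over every member of $\mathbf V$ are learnable from Evaluation queries in polynomial time;*

*(b) they are learnable from polynomially many Evaluation queries, with unlimited time;*

*(c) $\mathbf V\subseteq\mathbf{DO}$.*

*Proof.* Clearly (a) implies (b), and (c) implies (a) by Theorem 12. Suppose that $\mathbf V$ contains a monoid $M\notin\mathbf{DO}$. If $M\in\mathbf{DS}$, Theorem 13 contradicts (b). If $M\notin\mathbf{DS}$, a standard result [Alm94] states that $BA_2$, the syntactic monoid of $(ab)^*$, is a morphic image of a submonoid of $M\times M$. Then $BA_2\in\mathbf V$. It is aperiodic and outside **DA**, so Theorem 9 contradicts (b). $\square$

## References

[Alm94] J. Almeida. *Finite Semigroups and Universal Algebra*. World Scientific, 1994.

[Ang88] D. Angluin. Queries and concept learning. *Machine Learning*, 2(4):319–342, 1988.

[Bae57] R. Baer. Engelsche Elemente Noetherscher Gruppen. *Mathematische Annalen*, 133:256–270, 1957.

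[BST90] D.A. Mix Barrington, H. Straubing, and D. Thérien. Non-uniform automata over groups. *Information and Computation*, 89(2):109–132, 1990.

[CI15] M. Cheraghchi and P. Indyk. Nearly optimal deterministic algorithm for sparse Walsh-Hadamard transform. arXiv:1504.07648, 2015.

[FH20] A. Földvári and G. Horváth. The complexity of the equation solvability and equivalence problems over finite groups. *International Journal of Algebra and Computation*, 30(3):607–623, 2020.

[GNS+16] P. Gopalan, N. Nisan, R.A. Servedio, K. Talwar, and A. Wigderson. Smooth boolean functions are easy: efficient algorithms for low-sensitivity functions. In *Proc. Innovations in Theoretical Computer Science (ITCS'16)*, 2016.

[GT09] R. Gavaldà and D. Thérien. An algebraic perspective on boolean function learning. In *Proc. Algorithmic Learning Theory (ALT'09)*, 2009.

[GTT06] R. Gavaldà, P. Tesson, and D. Thérien. Learning expressions and programs over monoids. *Information and Computation*, 204(2):177–209, 2006. Theorem numbers refer to the version of June 2005.

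[HKP16] M.M. Halldórsson, S. Kitaev, and A. Pyatkin. Semi-transitive orientations and word-representable graphs. *Discrete Applied Mathematics*, 201:164–171, 2016.

[IKKW20] P. Idziak, P. Kawałek, J. Krzaczkowski, and A. Weiß. Equation satisfiability in solvable groups. arXiv:2010.11788, 2020.

[KS26] V. Krishan and J. Sarma. On $CC^0$ lower bounds for AND via torus polynomials. arXiv:2607.10236, 2026.

[TT05] P. Tesson and D. Thérien. Complete classifications for the communication complexity of regular languages. *Theory of Computing Systems*, 38(2):135–159, 2005.

[Yan82] M. Yannakakis. The complexity of the partial order dimension problem. *SIAM Journal on Algebraic and Discrete Methods*, 3(3):351–358, 1982.
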